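\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\card}[1]{\lVert#1\rVert}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\LANGDEF}[3]{\begin{center}\small
\begin{tabularx}{0.98\columnwidth}{lX}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
\textbf{Given:}&#2\\ \textbf{Question:}&#3\\\bottomrule
\end{tabularx}\end{center}}

\title{Recampaigning on a Left--Right Axis: A Threshold at One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A party that has to accept a district map can still choose where its candidates run. Chavrimootoo and Jeansonne call the problem of making all of them win \emph{recampaigning}. They show that its unbounded version, which allows any number of tied winners, is NP-hard with two districts under $t$-approval, and they ask whether single-peakedness can help. We study how far this hardness extends when all districts are single-peaked on one common axis. Suppose each voter approves $\lceil\rho m\rceil$ of the $m$ candidates running in her district, for a fixed rational $\rho\in(0,1]$. For every fixed number $k\ge2$ of districts, unbounded recampaigning is then NP-complete if $\rho<1/3$, even for one-dimensional Euclidean electorates, and is in P if $\rho\ge1/3$, even with prices. The algorithm covers every scoring rule with polynomially bounded scores that is constant on the top third of the ballot. It also covers $t$-approval and $t$-veto for constant $t$. Borda remains NP-complete with two Euclidean districts. Finally, under $t$-approval with constant $t$, the problem is W[2]-hard in the number of districts, and it is NP-complete with two districts if each may have its own axis.
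\end{abstract}

\section{Introduction}

Once district lines have been drawn, a party has little influence over who votes where. It does decide which of its candidates stands in which district. Chavrimootoo and Jeansonne~\cite{CJ26} formalized this choice as \emph{recampaigning}, a form of electoral control in the tradition of Bartholdi, Tovey, and Trick~\cite{BTT92}. For polynomial-time voting rules they prove that the problem is fixed-parameter tractable in the number of districts, provided that the number of winners per district is bounded by a constant. Without such a bound, they prove NP-hardness under $t$-approval with only two districts.

That reduction places no restriction on the votes. In many elections, however, candidates occupy known positions between left and right, and a candidate who changes district takes her position along. The standard model of such an electorate is single-peakedness~\cite{Bla48}, and it often removes hardness. Faliszewski, Hemaspaandra, Hemaspaandra, and Rothe~\cite{FHHR11} showed that adding or deleting candidates under plurality becomes easy, because a candidate's score depends only on her neighbors on the axis. Dynamic programming based on this locality was developed further in~\cite{FHH14}. Other problems stay hard, including party nomination under plurality~\cite{FGL16} and voter control under Borda~\cite{Yan17}. A second axis can also bring hardness back~\cite{Yan20}.

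For recampaigning, the effect of domain restrictions is left open in~\cite{CJ26}, and we know of no later published work on it. We ask the following question.

\begin{quote}
Under which voting rules do two districts still make recampaigning hard, if all voters in all districts agree on one left--right axis?
\end{quote}

For approval rules the answer is not monotone in the number of approvals. Approving a constant number of candidates is easy, approving a quarter of them is hard, and approving a third of them is easy again.

The reason is that party members in the same district must tie. If voters approve $t$ of $m$ candidates, a candidate's score depends only on the two candidates exactly $t$ places away from her on the axis. Scores are nondecreasing along the first $t$ candidates and nonincreasing along the last $t$. When $m\le3t$, every interacting pair has an end in one of these two monotone stretches, and the ties leave almost no freedom there. When $m$ is well above $3t$, many pairs avoid both stretches. Two districts can then pair up the party's candidates in two different ways, which is enough to simulate a circuit.

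\textbf{Contributions:} All our results concern unbounded recampaigning. We define the \emph{width} of a scoring vector; for $t$ approvals among $m$ candidates it equals $\min\{t,\max\{0,m-3t\}\}$. On a common axis and with a fixed number of districts, priced recampaigning is in P for all rules of bounded width with polynomially bounded scores (Theorem~\ref{t:algorithm}). This answers the question of~\cite{CJ26} affirmatively for every fixed $k\ge2$. Our main lower bound is that every pure approval rule of width $m^{\Omega(1)}$ is NP-complete with two districts, even for one-dimensional Euclidean electorates (Theorem~\ref{t:approval}). Together these give the threshold at one third (Corollary~\ref{c:third}). Borda is also NP-complete with two Euclidean districts (Theorem~\ref{t:borda}). For $t$-approval with constant $t$, we show W[2]-hardness in the number of districts (Theorem~\ref{t:w2}) and NP-completeness for two districts with separate axes (Theorem~\ref{t:axes}). The last result strengthens the two-district theorem of~\cite{CJ26}. We do not classify all scoring rules; the Conclusion says what remains.

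\textbf{Organization:} Definitions are in Section~\ref{s:prelims}, and Section~\ref{s:properties} gives two tools. Section~\ref{s:worst} treats a fixed number of districts on a common axis. Section~\ref{s:param} removes each of these two assumptions in turn.

\section{Preliminaries}\label{s:prelims}

We write $[n]=\{1,\ldots,n\}$ and $[n]_0=\{0,\ldots,n\}$. The cardinality of a set $A$ is $\card A$, and $\mathbf 1[\cdot]$ is the indicator of a condition.

\subsection{Elections and Voting Rules}

An election $(C,V)$ has a set $C$ of candidates and a list $V$ of linear orders over them. A \emph{scoring rule} supplies for each $m$, in time polynomial in $m$, a vector of integers $\alpha_1\ge\cdots\ge\alpha_m\ge0$. In an election with $m$ candidates, each vote gives $\alpha_i$ points to its $i$th choice, and all candidates with the highest total win. The rule is \emph{polynomially bounded} if $\alpha_1$ is bounded by a polynomial in $m$. Borda has $\alpha_i=m-i$.

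A \emph{pure approval rule} has vectors consisting of $t(m)$ ones followed by zeros, where $t(m+1)-t(m)\in\{0,1\}$. Examples are $t$-approval, with $t(m)=\min\{t,m\}$, and $t$-veto, with $t(m)=\max\{m-t,0\}$. Another is $\lceil\rho m\rceil$-approval for rational $\rho\in(0,1]$.

\begin{definition}
A \emph{drop} of $(\alpha_1,\ldots,\alpha_m)$ is an index $t\in[m-1]$ with $d_t=\alpha_t-\alpha_{t+1}>0$. Let $\tau$ be the least drop, and let $\delta$ be the maximum of $\min\{t,m-t\}$ over all drops $t$. The \emph{width} of the vector is
\[
\min\bigl\{\delta,\ \max\{0,m-3\tau\}\bigr\}.
\]
A constant vector has width $0$.
\end{definition}

The vectors of $t$-approval and $t$-veto have width at most $t$. Any vector whose first $\lceil m/3\rceil$ entries are equal has width $0$.

\subsection{Our Models}

Fix a set $A$ of \emph{additional} candidates. A \emph{district} is a pair $D=(C,V)$, where $C$ is a set of \emph{local} candidates disjoint from $A$, and the votes in $V$ rank $C\cup A$. Different districts have disjoint sets of local candidates. A \emph{slate} is a set $S\subseteq A$, and the candidates in $C\cup S$ are the \emph{participants}. The slate \emph{wins} $D$ if each of its members is a winner when the votes are restricted to the participants. In particular, the empty slate wins. The following problem is from~\cite{CJ26}.

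\LANGDEF{Unbounded Recampaigning under a Rule $\calr$}
{A set $A$ of $n$ additional candidates and districts $D_1,\ldots,D_k$.}
{Can $A$ be partitioned into possibly empty slates $S_1,\ldots,S_k$ so that $S_i$ wins $D_i$ for all $i$?}

In the \emph{priced} version, sending $a$ to $D_i$ costs a positive integer $\pi(i,a)$, and the total must not exceed a given budget. Both versions are in NP for every scoring rule. The unpriced version is the case of unit prices and budget $n$, so we give algorithms with prices and prove hardness without them.

A vote is \emph{single-peaked} on a linear order, called the \emph{axis}, if among any three candidates it does not rank the middle one last. As in~\cite{Wal07}, the axis or embedding is part of the input. We consider three kinds of instances.
\begin{itemize}
\item In a \emph{common-axis} instance, all votes in all districts are single-peaked on one axis.
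\item In a \emph{Euclidean} instance, candidates are distinct rational points of the line. Voters are rational points too, and they rank candidates by increasing distance, without ties. Each additional candidate has the same point in all districts. These are common-axis instances.
\item In a \emph{separately Euclidean} instance, each district has its own such embedding.
\end{itemize}
We identify a candidate with her point when an embedding has been fixed.

Two of our reductions start from the following NP-complete problem~\cite{MR01}.

\LANGDEF{Cubic Monotone 1-in-3 SAT}
{A formula in which each clause has three positive literals and each variable has three occurrences.}
{Does some assignment make exactly one literal of every clause true?}

\section{Properties of Single-Peaked Districts}\label{s:properties}

The two lemmas of this section are elementary forms of familiar facts about one-dimensional preferences. For $x$ to the left of $y$, let $G(x,y)$ be the number of voters of the district who prefer $x$ to $y$. Given a slate, list the participants from left to right as $c_1,\ldots,c_m$. For $t\in[m-1]$ put
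\[
G^t_j=\begin{cases}0&\text{if }j\le0,\\ G(c_j,c_{j+t})&\text{if }1\le j\le m-t,\\ \card V&\text{if }j>m-t.\end{cases}
\]

\begin{lemma}\label{l:score}
In a single-peaked district, $G$ is nondecreasing in each argument, $G^t_j$ is nondecreasing in $j$, and
\[
\score(c_j)=\alpha_m\card V+\sum_{\text{drops }t}d_t\,(G^t_j-G^t_{j-t}).
\]
\end{lemma}
\begin{proof}
Suppose a voter prefers $x$ to $y$, with $x$ left of $y$. Since she never ranks the middle of three candidates last, she prefers to $y$ every candidate between $x$ and $y$. For the same reason she prefers $y$, and hence $x$, to every candidate right of $y$. Thus each voter's contribution to $G$ is nondecreasing in both arguments.

Her top $t$ participants form an interval $c_p,\ldots,c_{p+t-1}$. She prefers $c_p$ to $c_{p+t}$ and $c_{p+t-1}$ to $c_{p-1}$, whenever these candidates exist. By the first paragraph, she prefers $c_j$ to $c_{j+t}$ exactly when $p\le j$. So for every integer $j$, the number $G^t_j$ counts the voters whose interval starts at or before $j$. Consequently $G^t_j-G^t_{j-t}$ voters have $c_j$ among their top $t$. The formula follows from $\alpha_i=\alpha_m+\sum_{t\ge i}d_t$.
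\end{proof}

\begin{lemma}\label{l:place}
Let $\Sigma$ be a finite nonempty set of integers, and let $F:\Sigma\to[\nu]_0$ be nondecreasing. In time polynomial in $\nu$ and the description of $\Sigma$, we can place $\nu$ voters with the following properties. For all integers $x<y$ with $x+y\in\Sigma$, exactly $F(x+y)$ voters are closer to $x$ than to $y$. No voter is equidistant from two integers, and all are within $1/4$ of the interval $[\frac12\min\Sigma,\frac12\max\Sigma]$.
\end{lemma}
\begin{proof}
For $i\in[\nu]$, let $\sigma_i$ be the least element of $\Sigma$ with $F(\sigma_i)\ge i$, or $1+\max\Sigma$ if there is none. Put voter $i$ at $\sigma_i/2-1/4$. She is closer to $x$ exactly when $\sigma_i\le x+y$, that is, when $i\le F(x+y)$.
\end{proof}

\section{Worst-Case Complexity}\label{s:worst}

We start with the algorithm. We then show that its constant $1/3$ cannot be lowered unless $\mathrm P=\mathrm{NP}$, and we finish with Borda.

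\subsection{Rules of Bounded Width}

Case~1 below is a left-to-right scan in the spirit of~\cite{FHHR11,FHH14}. Case~2 handles scores that are not local, and it is where we use that the members of a slate must tie.

\begin{theorem}\label{t:algorithm}
Let $\calr$ be a polynomially bounded scoring rule. A common-axis instance of priced unbounded recampaigning with length $N$ and $k$ districts can be decided in time $N^{O(k(w+1))}$, where $w$ is the largest width of a vector of $\calr$ of length at most $N$. In particular, if $\calr$ has bounded width, then the problem is in {\rm P} for each fixed $k$.
\end{theorem}
\begin{proof}
For each district we design a \emph{scanner}. It makes some initial guesses and then passes once through $C\cup A$ from left to right. It learns whether an additional candidate is in the slate $S$ only upon reaching her. It may consult the instance freely and spend polynomial time on each step, but it carries only $O((w+1)\log N)$ bits from one step to the next. It will accept for some guess exactly when $S$ wins the district.

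This suffices. For each $i\in[n]_0$ and each $k$-tuple of scanner states, record the least price of an assignment of the first $i$ additional candidates that can produce those states. This table can be filled for increasing $i$ within the stated time, and its last row gives the answer.

The scanner accepts the empty slate, so assume $S\ne\emptyset$. It guesses the number $m$ of participants and the winning score $\lambda$, which has $O(\log N)$ bits. It counts participants, so it knows $j$ when it reads $c_j$ and can check $m$ at the end. It must verify that
\begin{equation}\label{e:win}
\score(c_j)\le\lambda\text{ for all }j\in[m],\text{ with equality whenever }c_j\in S.
\end{equation}
To \emph{pin} an index $j$ means to guess $c_j$ at the start and check the guess on reaching index $j$. Any wrong or inconsistent guess leads to rejection. If the vector for $m$ candidates is constant, everyone wins. Otherwise one of two cases applies.

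\medskip\noindent\textbf{Case 1: $\delta\le w$.}
Pin the first $\delta$ and the last $\delta$ indices, and remember the last $2\delta+1$ participants read. For a drop $t\le\delta$, the terms $G^t_j$ and $G^t_{j-t}$ involve only participants within $\delta$ places of $c_j$. Every other drop has $t\ge m-\delta$, and then both members of every pair $(c_i,c_{i+t})$ are pinned. By Lemma~\ref{l:score}, the scanner can compute $\score(c_j)$ on reading $c_{\min\{j+\delta,m\}}$.

\medskip\noindent\textbf{Case 2: $m-3\tau\le w$.}
Guess, and check during the scan, the indices $p$ and $q$ of the leftmost and rightmost members of $S$. Pin $p$, $q$, $\tau$, $m-\tau+1$, and the at most $2w$ indices in
\[
(\tau,\,m-2\tau]\ \cup\ (2\tau,\,m-\tau].
\]
For $i<p$, the participant $c_i$ is the $i$th local candidate from the left. For $i>q$, she is the $(m+1-i)$th local candidate from the right. Call these participants and the pinned ones \emph{known}.

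For $j\le\tau$ we have $G^t_{j-t}=0$ for all drops $t$, so scores are nondecreasing on this range. For $j>m-\tau$ we have $G^t_j=\card V$ for all drops $t$, so scores are nonincreasing on that range. On these two ranges, \eqref{e:win} is therefore equivalent to the following conditions.
\begin{enumerate}
\item[(L)] $\score(c_\tau)\le\lambda$, and $\score(c_p)=\lambda$ if $p\le\tau$.
\item[(R)] $\score(c_{m-\tau+1})\le\lambda$, and $\score(c_q)=\lambda$ if $q>m-\tau$.
\end{enumerate}
Each term in the score of a pinned candidate involves at most one other participant. The scanner can thus accumulate these four scores in four counters, and it rejects if (L) or (R) fails.

It remains to show that if (L) and (R) hold and $\tau<j\le m-\tau$, then $\score(c_j)$ can be computed on reading $c_j$. Fix a drop $t$.

First consider $G^t_i=G(c_i,c_j)$, where $i=j-t\ge1$. Since $i\le m-2\tau$, the candidate $c_i$ is known unless $p\le i\le\tau$. In that event (L) gives $\score(c_p)=\score(c_i)$. Every summand of the score is nondecreasing on this range, so $G^t_p=G^t_i$. By monotonicity,
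\[
G^t_p=G(c_p,c_{p+t})\le G(c_p,c_j)\le G(c_i,c_j)=G^t_i.
\]
The scanner may therefore use $G(c_p,c_j)$ in place of $G(c_i,c_j)$.

Next consider $G^t_j=G(c_j,c_i)$, where $i=j+t\le m$. Since $i>2\tau$, the candidate $c_i$ is known unless $m-\tau<i\le q$. In that event (R) gives $\score(c_i)=\score(c_q)$, and hence $G^t_j=G^t_{q-t}$. Now
\[
G^t_j=G(c_j,c_i)\le G(c_j,c_q)\le G(c_{q-t},c_q)=G^t_{q-t},
\]
so the scanner may use $G(c_j,c_q)$. All remaining terms equal $0$ or $\card V$.
\end{proof}

\subsection{Approval Rules of Polynomial Width}

\begin{theorem}\label{t:approval}
Consider a pure approval rule such that, for some $\varepsilon>0$ and all sufficiently large $m$,
\[
\min\{t(m),\,m-3t(m)\}\ge m^\varepsilon.
\]
For each fixed $k\ge2$, priced and unpriced unbounded recampaigning under this rule are {\rm NP}-complete on Euclidean instances with $k$ districts.
\end{theorem}

The proof has three steps. We first express satisfiability using six gates that respect the monotonicity in Lemma~\ref{l:score}. We then show how a district can check an ordered list of constraints on pairs. Finally, one district checks the gates of a circuit and the other checks its wires.

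Each gate below replaces at most two consecutive bits of a string by at most two bits.
\begin{center}
\begin{tabular}{llccc}\toprule
Gate&Action&$f$&$g(\sigma)$&$h$\\\midrule
\textsf{id}&$a\mapsto a$&$(0,2)$&$\sigma$&$(0,2)$\\
\textsf{not}&$a\mapsto1-a$&$(1,1)$&$\sigma$&$(1,1)$\\
\textsf{new}&inserts an arbitrary bit&$(0)$&$0$&$(0,0)$\\
\textsf{erase}&deletes a bit&$(0,0)$&$0$&$(0)$\\
\textsf{copy}&$a\mapsto(a,a)$&$(0,3)$&$\sigma$&$(0,0,3)$\\
\textsf{sub}&$(a,b)\mapsto(b-a,b)$, allowed only if $a\le b$&$(1,1,4)$&$\sigma$&$(1,1,4)$\\\bottomrule
\end{tabular}
\end{center}
Every allowed input and output consists of zeros followed by ones. Its \emph{code} is its number of zeros. The lists $f$ and $h$ are indexed from $0$, and $f$, $g$, and $h$ are nondecreasing. By inspection, a gate can turn the input with code $u$ into the output with code $v$ exactly when
\begin{equation}\label{e:gate}
f(u)=g(u+v)=h(v).
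\end{equation}
For example, the solutions for \textsf{sub} are $(0,1)$, $(1,0)$, and $(2,2)$. They stand for $11\mapsto01$, $01\mapsto11$, and $00\mapsto00$.

A \emph{program} is a sequence of gates, each applied at a specified position, that starts and ends with the empty string. A \emph{run} is a choice of the bits inserted by \textsf{new} under which every application of \textsf{sub} is allowed.

\begin{lemma}\label{l:program}
It is {\rm NP}-hard to decide whether a nonempty program has a run.
\end{lemma}
\begin{proof}
We first replace adjacent bits $(a,b)$ by $a\wedge b$. Insert a bit $c$ and copy it, obtaining $(c,c,a,b)$. Apply \textsf{sub} to $(c,a)$ and erase $a$. This requires $c\le a$ and leaves $(c,a-c,b)$. Negate the last bit, apply \textsf{sub} to the last two, erase the middle bit, and negate the last bit again. This requires $a-c\le1-b$ and leaves $(c,b)$. Apply \textsf{sub} twice and erase $b$. This requires $c\le b$ and leaves $c$. The three requirements hold exactly when $c=a\wedge b$.

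We now have NAND, and we use the standard planar crossover (see~\cite{McC81}). Copying and NAND turn $(a,b)$ into $(a,y,y,b)$ with $y=\neg(a\wedge b)$. Applying NAND to the left pair, to the right pair, and to the two results yields $a\oplus b$. In the same way, copying and XOR turn $(a,b)$ into $(a,a\oplus b,a\oplus b,b)$ and then into $(b,a)$. So adjacent bits can be swapped. To require that a bit $a$ equals $1$, produce $(1-a,a)$, apply \textsf{sub}, and erase both bits.

Given a 3-CNF formula, insert one bit for each variable. For each clause, copy its variables, swap the copies to the end of the string, evaluate the clause, and require the result to be $1$. Then erase the variables. This program has polynomial length, and it has a run exactly when the formula is satisfiable.
\end{proof}

\begin{construction}\label{c:candidates}
Given a nonempty program, turn each step into a layer by applying {\rm\textsf{id}} to all untouched bits. Between any two consecutive layers, insert a layer consisting only of {\rm\textsf{id}} gates. Number the gates $1,\ldots,r$, layer by layer and from left to right. Number the input ports $1,\ldots,s$ in the induced order, and do the same for the output ports.

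Let $n=2r+2s$. Let $m$ be least with $\min\{t(m),m-3t(m)\}\ge3n$, and put $t=t(m)$, $K=10(r+1)$, and $U=3mK$. If gate $i$ has $e$ inputs and $e'$ outputs, create two \emph{groups} of additional candidates,
\[
X_i=\{3U+10i+u: u\in[e]_0\},\qquad Y_i=\{5U+10i+v: v\in[e']_0\}.
\]
Call $u$ and $v$ the \emph{offsets} of these candidates. Let $X=\bigcup_iX_i$, $Y=\bigcup_iY_i$, and $A=X\cup Y$.
\end{construction}

We have $\card A=n$ and $r,s\ge2$. The hypothesis of Theorem~\ref{t:approval} gives $m=n^{O(1)}$. The outputs of each layer are, in order, the inputs of the next. Hence the $j$th output port feeds the $j$th input port, and we call this connection \emph{wire} $j$. (This is the queue layout of a leveled planar graph~\cite{HR92}.) Every wire has an \textsf{id} gate at one end, so no two wires join the same two gates.

A \emph{link system} is a list of tuples $(a_j,b_j,f_j,g_j,h_j)$ for $j\in[z]$, where $1\le z\le n/2$, such that:
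\begin{itemize}
\item $a_j,b_j\in[r]$ are nondecreasing in $j$, and $a_j+b_j$ is strictly increasing in $j$;
\item $f_j$ and $h_j$ are nondecreasing functions on $[2]_0$, $g_j$ is a nondecreasing function on $[4]_0$, and all their values are integers between $-1$ and $5$.
\end{itemize}
The \emph{quota} of $X_i$ is the number of $j$ with $a_j=i$, and the quota of $Y_i$ is the number of $j$ with $b_j=i$. A slate is \emph{full} if it meets every group in exactly its quota. The $j$th member of a full slate in $X$ then lies in $X_{a_j}$, and its $j$th member in $Y$ lies in $Y_{b_j}$. We denote their offsets by $u_j$ and $v_j$.

\begin{lemma}\label{l:district}
Given a link system, we can construct in polynomial time a Euclidean district, using the above points for $A$, with the following properties.
\begin{enumerate}
\item A winning slate with at least two members in $X$ exceeds the quota of no $X_i$. The same holds for $Y$.
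\item A full slate wins if and only if there is an integer $c$ such that, for all $j\in[z]$,
\[
g_j(u_j+v_j)-f_j(u_j)=c=h_j(v_j)-g_j(u_j+v_j).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Candidates.} There are nine clusters, with the following contents.
\begin{center}\small
\begin{tabular}{l|ccccccccc}
Cluster&0&1&2&3&4&5&6&7&8\\\hline
Local&$n$&$z$&$t-z$&&$t-z$&&$t-z$&$z$&$m-3t-z-n$\\
Additional&&&&$X$&&$Y$&&&
\end{tabular}
\end{center}
Cluster~1 consists of $L_j=U+jK$ and cluster~7 of $R_j=7U+jK$, for $j\in[z]$. The local candidates of every other cluster $\kappa$ sit at $\kappa U+1,\kappa U+2$, and so on. There are $m-2z$ local candidates, at least $n$ of them in cluster~8.

Let $P=17U$. The \emph{level} of an integer $\sigma\in[0,P)$ is $\lfloor\sigma/U\rfloor$. The sum of two candidates from clusters $\kappa$ and $\kappa'$ has level $\kappa+\kappa'$.

\medskip\noindent\textbf{Voters.} Link $j$ has three \emph{windows},
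\[
4U+jK+10a_j+[2]_0,\qquad 8U+10(a_j+b_j)+[4]_0,\qquad 12U+jK+10b_j+[2]_0,
\]
which lie on levels $4$, $8$, and $12$. On each of these levels, the windows are disjoint and appear in order of $j$.

On the three windows of link $j$, let $H$ take the values $10j+f_j$, $10j+g_j$, and $10j+h_j$, respectively. Outside the windows, $H$ is $0$ at the start of each level and otherwise repeats its previous value. Within a level, $H$ is nondecreasing and increases strictly at the start of each window. Moreover $0\le H<W$, where $W=10(z+1)$.

Call $\sigma$ \emph{marked} if it lies in no window and its level is at most $5$ or at least $11$. Fix a strictly increasing integer function $B$ on $[16]_0$ with
\[
B(0)=0,\quad B(4)=4,\quad B(6)=26,\quad B(8)=38,\quad B(10)=50,\quad B(12)=72,\quad B(16)=76.
\]
For $\sigma$ of level $l$, set
\[
F(\sigma)=P\bigl(W B(l)+H(\sigma)\bigr)+\sigma\cdot\mathbf 1[\sigma\text{ is marked}].
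\]
The first summand is nondecreasing. The second decreases only on entering a window or level~$6$. It then falls by less than $P$, while the first rises by at least $P$. So $F$ is nondecreasing, and
\[
PW\,B(l)\le F(\sigma)<PW(B(l)+1).
\]
Lemma~\ref{l:place} yields $77PW$ voters, a polynomial number, such that $G(x,y)=F(x+y)$.

\medskip\noindent\textbf{Proof of (2).} With a full slate there are $m$ participants, and each voter approves $t$ of them. The candidate $L_j$, the $j$th member in $X$, the $j$th member in $Y$, and $R_j$ have indices $n+j$, $n+t+j$, $n+2t+j$, and $n+3t+j$. By Lemma~\ref{l:score}, these two members have scores
\[
P\bigl(34W+g_j(u_j+v_j)-f_j(u_j)\bigr)\quad\text{and}\quad P\bigl(34W+h_j(v_j)-g_j(u_j+v_j)\bigr).
\]
Both exceed $33PW$.

Moving $t$ places to the right maps cluster~2 onto cluster~4, and cluster~4 onto cluster~6. So $G^t_i\in[26PW,27PW)$ when $c_i$ is in cluster~2, and $G^t_i\in[50PW,51PW)$ when $c_i$ is in cluster~4. Since $G^t_i$ is nondecreasing, scores are below $27PW$ in clusters 0--2, below $25PW$ in cluster~4, and at most $(77-50)PW$ in clusters 6--8. Thus no local candidate wins, and the slate wins exactly when all its members tie.

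\medskip\noindent\textbf{Proof of (1).} For an arbitrary slate $S$, the number of participants differs from $m$ by at most $n$. Each voter therefore approves $t'$ participants, where $|t'-t|\le n$. Since $t\ge3n$ and $2z\le n$,
\[
n<t'\le t+n\le2(t-z).
\]
Call the participants $t'$ places to the left and right of a candidate her \emph{partners}.

Let $x\in S\cap X$. Clusters 0--2 contain $t+n$ candidates, so the left partner of $x$ exists and lies in one of them. Let $\sigma_x$ be the sum of $x$ and this partner; its level is at most $5$. Clusters 4 and 6 contain $2(t-z)$ candidates, so the right partner lies in clusters 4--6. Her sum with $x$ has level $7$, $8$, or $9$, and is unmarked. Hence
\[
\score(x)\equiv-\sigma_x\cdot\mathbf 1[\sigma_x\text{ is marked}]\pmod P.
\]
The sums $\sigma_x$ lie strictly between $0$ and $P$ and increase strictly with $x$. Two members of $S\cap X$ can therefore tie only if both their sums are unmarked.

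Now suppose $S$ wins and $\card{S\cap X}\ge2$. Then each $\sigma_x$ lies in the level-4 window of some link $j$, and the left partner of $x$ is some $L_{j'}$. If $x\in X_i$ has offset $u$, this says that
\[
j'K+10i+u\in jK+10a_j+[2]_0.
\]
As $10r+2<K$, we get $j'=j$ and $i=a_j$. So every member of $S\cap X_i$ has a left partner $L_j$ with $a_j=i$. Distinct members have distinct left partners, and so the quota is respected.

For $y\in S\cap Y$, the same inequalities place the left partner in clusters 2--4 and the right partner in clusters 6--8. The sum with the left partner has level $7$, $8$, or $9$. The sum $\sigma_y$ with the right partner has level at least $11$, and $\score(y)\equiv\sigma_y\cdot\mathbf 1[\sigma_y\text{ is marked}]\pmod P$. The argument now repeats with level~$12$ and the candidates $R_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:approval}]
We reduce from the problem of Lemma~\ref{l:program}. Apply Construction~\ref{c:candidates}, and obtain two districts from Lemma~\ref{l:district}.
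\begin{itemize}
\item District $D_1$ has the link $(i,i,f,g,h)$ for each gate $i$. Here $f,g,h$ come from the table and are extended where necessary by repeating their last value. Every group has quota $1$.
\item District $D_2$ has one link for each wire. Suppose wire $j$ joins the $p$th input of gate $a_j$ to the $q$th output of gate $b_j$. Put
\[
f_j(u)=2u-(p-q),\qquad g_j(\sigma)=\sigma,\qquad h_j(v)=2v+(p-q).
\]
The pairs $(a_j,b_j)$ are distinct and nondecreasing in both coordinates, so this is a link system. The quota of every group is one less than its size.
\end{itemize}

A slate $S_1$ is full for $D_1$ exactly when $S_2=A\setminus S_1$ is full for $D_2$. Such a pair labels all ports with bits: if $S_1$ takes offset $u$ from a group that belongs to $e$ ports, those ports get the string $0^u1^{e-u}$. The $p$th member of $S_2$ in that group then has offset $p-1+\beta$, where $\beta$ is the bit on the $p$th port. Thus $D_1$ reads the code of the string, while $D_2$ reads its individual bits. For wire $j$, both differences in Lemma~\ref{l:district}(2) equal
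\begin{equation}\label{e:wire}
v_j-u_j+(p-q)=(\text{bit on output port }j)-(\text{bit on input port }j).
\end{equation}

$\implies$: Given a run, let $S_1$ select the input code and the output code of each gate. By \eqref{e:gate} and \eqref{e:wire}, both slates satisfy Lemma~\ref{l:district}(2) with $c=0$.

$\impliedby$: Suppose $S_1$ wins $D_1$ and $S_2=A\setminus S_1$ wins $D_2$. Since $r,s\ge2$, Lemma~\ref{l:district}(1) gives $\card{S_1\cap X}\le r$ and $\card{S_2\cap X}\le s$. As $\card X=r+s$, both are equalities. Part~(1) therefore applies to both slates, and all quotas in $X$ are met exactly. The same holds in $Y$, so both slates are full.

The link of a \textsf{new} gate forces $c=0$ in $D_1$, so the labeling obeys every gate. In $D_2$, the difference \eqref{e:wire} has the same value on all wires. If that value were nonzero, all output ports would carry one bit and all input ports the other. This contradicts any \textsf{id} gate. Hence the two ends of every wire agree, and the labeling is a run.

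For $k>2$, add districts that have $m$ local candidates to the right of $A$ and one voter to the right of those. She approves between $t$ and $t+n\le m$ candidates, all of them local. Only the empty slate wins such a district.
\end{proof}

Theorems~\ref{t:algorithm} and~\ref{t:approval} meet exactly on the rules that approve a fixed fraction of the candidates.

\begin{corollary}\label{c:third}
Fix a rational $\rho\in(0,1]$ and a number $k\ge2$ of districts. On common-axis instances, priced and unpriced unbounded recampaigning under $\lceil\rho m\rceil$-approval are {\rm NP}-complete if $\rho<1/3$ and are in {\rm P} if $\rho\ge1/3$. The hardness holds for Euclidean instances.
\end{corollary}
\begin{proof}
The width is $\Omega(m)$ if $\rho<1/3$, and it is $0$ otherwise.
\end{proof}

\subsection{Borda}

Under Borda, a candidate's score is a sum over all her opponents. This lets a local candidate check a linear inequality on the slate, and the two districts together check equations.

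\begin{theorem}\label{t:borda}
Priced and unpriced unbounded recampaigning under Borda are {\rm NP}-complete on Euclidean instances with two districts.
\end{theorem}
\begin{proof}
Take an instance of Cubic Monotone 1-in-3 SAT with variables $x_2,\ldots,x_r$, and add an unused variable $x_1$. Let $n=2r$ and $A=\{a_1,\ldots,a_n\}$. For a weight function $\omega$ on $A$, write $\omega(S)=\sum_{a\in S}\omega(a)$. We form equations $\omega_j(S)=\theta_j$ for $j\in[z]$.
\begin{itemize}
\item For $j\in[r]$, let $\omega_j(a_i)=\mathbf 1[i\ge2j-1]$ and $\theta_j=r-j+1$. These equations say that $S$ contains exactly one candidate of every pair $\{a_{2j-1},a_{2j}\}$. We read $a_{2j}\in S$ as ``$x_j$ is true.''
\item Each clause $Q$ gives an equation in which $a_i$ has weight $\sum_{x_l\in Q}\mathbf 1[i\ge2l]$ and the right side is $1+\sum_{x_l\in Q}(r-l)$. Given the first $r$ equations, it says that exactly one literal of $Q$ is true.
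\end{itemize}
Each $\omega_j(a_i)$ lies in $[3]_0$ and is nondecreasing in $i$. Put $\Omega_j(a)=\omega_j(a)+4j$ and $\Theta_j=\theta_j+4jr$. The system $\Omega_j(S)=\Theta_j$ has the same solutions as before, because in both systems the first equation says $\card S=r$.

Given thresholds $T_1,\ldots,T_z$ with $T_1=5r$ and a candidate $a^*\in A$, we build a district such that, for nonempty $S$,
\begin{equation}\label{e:borda}
S\text{ wins}\iff a^*\notin S\text{ and }\Omega_j(S)\ge T_j\text{ for all }j.
\end{equation}
Put $a_i$ at the point $i$. The local candidates are $b_j=2^jn$ for $j\in[z]$, $e^+=2^{z+1}n$, and $e^-=-2^{z+2}n$. Call the $a_i$ and $b_j$ \emph{inner}, and let $\rank$ number them from left to right, starting at $1$. Define
\[
\beta(a)=-\sum_j\Omega_j(a)-\mathbf 1[a=a^*],\qquad \beta(b_j)=T_j+(j-1)(4j+3)-\sum_{i>j}(4i+3),
\]
and let $\Lambda=2\max|\beta|+1$ and $\Gamma=\Lambda(n+z)+4z+3$. Define $M$ on pairs, written left member first and with $x$ inner, by
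\begin{gather*}
M(e^-,x)=\Lambda\,\rank(x)-\Gamma,\qquad M(e^-,e^+)=M(a,a')=0,\qquad M(a,b_j)=\Omega_j(a),\\
M(b_i,b_j)=4j+3,\qquad M(x,e^+)=\Lambda\,\rank(x)+\Gamma+\beta(x).
\end{gather*}
Sort the pairs by their sums. First come the pairs containing $e^-$, ordered by their other member. Next come the pairs within $A$. Then come the pairs with right member $b_1,\ldots,b_z,e^+$ in turn, each ordered by their left member. Only pairs within $A$ share sums. It follows that $M$ is a nondecreasing function of the sum, and $|M|\le3\Gamma$. Lemma~\ref{l:place} gives $6\Gamma$ voters with $G=3\Gamma+M$.

Up to a term common to all participants, the Borda score of $x$ is
\[
\sum_{y>x}M(x,y)-\sum_{y<x}M(y,x),
\]
where $y$ ranges over the participants. This is at most $0$ for $e^-$ and $e^+$. It equals $2\Gamma-\mathbf 1[a=a^*]$ for $a\in S$, and it equals $2\Gamma+T_j-\Omega_j(S)$ for $b_j$. So $a^*$ loses to any other member of the slate, and she loses to $b_1$ if she runs alone. This proves \eqref{e:borda}.

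Let $D_1$ use $T_j=\Theta_j$ and $a^*=a_2$. Let $D_2$ use $T_j=\Omega_j(A)-\Theta_j$ and $a^*=a_1$. In both cases $T_1=5r$, there are polynomially many voters, and all points have polynomially many bits. By \eqref{e:borda}, $A$ wins neither district, so both slates of a solution are nonempty. Thus $(S,A\setminus S)$ is a solution exactly when $a_1\in S$, $a_2\notin S$, and $\Omega_j(S)=\Theta_j$ for all $j$. Since $x_1$ is unused, such an $S$ exists exactly when the formula is a Yes-instance.
\end{proof}

\section{Parametrizing by Number of Districts}\label{s:param}

Fix a constant $t\ge1$. Unbounded recampaigning under $t$-approval is para-NP-hard in the number of districts~\cite{CJ26}, and Theorem~\ref{t:algorithm} places it in XP on a common axis. We now show that XP cannot be improved to FPT unless $\mathrm{FPT}=\mathrm W[2]$, and that para-NP-hardness returns without a common axis. Both proofs assemble districts from two kinds of cells.

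\begin{construction}\label{c:cells}
Let $K\ge t$ and $E\ge0$ be integers, and put $U=100K$ and $W=2E+1$. All cells of a district use the same parameters, and additional candidates sit at distinct integers.

A \emph{free cell} consists of one additional candidate $a$, $t$ local candidates in $(a,a+1/4)$, and $6W$ voters at $a$.

A \emph{linked cell} has two nonempty groups $X$ and $Y$ of additional candidates. Relative to its origin, these sit at points $3U+u$ and $5U+v$, with offsets $u,v\in[K-1]_0$. It also has nondecreasing functions $f(u)$, $g(u+v)$, and $h(v)$ with values in $[E]_0$, defined on the arguments that occur. It has $t$ local candidates at $U,U-1,\ldots,U-t+1$ and $t$ at $7U,\ldots,7U+t-1$. Those at $U$ and $7U$ are the \emph{guards}. For each $\kappa\in\{2,4,6\}$, it has $t-1$ more at $\kappa U+1,\ldots,\kappa U+t-1$. Using Lemma~\ref{l:place}, give it the following voters:
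\begin{itemize}
\item $4W$ at each guard;
\item $5W$ within $K$ of $2U$, of whom exactly $W+f(u)$ prefer $U$ to $3U+u$;
\item $4W$ within $K$ of $4U$, of whom exactly $2W+g(u+v)$ prefer $3U+u$ to $5U+v$;
\item $5W$ within $K$ of $6U$, of whom exactly $4W+h(v)$ prefer $5U+v$ to $7U$.
\end{itemize}
Keep each linked cell at distance at least $10U$ from everything outside it. Remove ties in distance by moving all voters slightly to the left.
\end{construction}

\begin{lemma}\label{l:cells}
Under $t$-approval, let $S$ be a nonempty slate in a district made of one or more cells. If $S$ wins, then:
\begin{enumerate}
\item every member of $S$ lies in a cell, and $S$ contains exactly one candidate of every group;
\item there is an integer $c$ such that the offsets chosen in each linked cell satisfy
\[
g(u+v)-f(u)=c=h(v)-g(u+v).
\]
\end{enumerate}
Conversely, these conditions imply that $S$ wins, provided that $c=0$ or there is no free cell.
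\end{lemma}
\begin{proof}
Voters approve only candidates of their own cell, so a candidate outside all cells scores $0$ and loses. In a free cell, the additional candidate scores $6W$ if she runs, and no one scores more.

In a linked cell, the voters at a guard approve the $t$ local candidates there. Every other voter approves the $t-1$ local candidates next to her and one more participant. Near $2U$, that participant is the left guard or the leftmost member of $S\cap X$. Near $6U$, it is the right guard or the rightmost member of $S\cap Y$. Near $4U$, it is the rightmost member of $S\cap X$ or the leftmost member of $S\cap Y$, if either exists.

Thus every member of $S$ scores at most $8W+E<9W$. If $S$ misses a group, the adjacent guard scores at least $9W$, and $S$ loses. If $S$ has two or more members in a group, the one nearest to $4U$ scores at most $4W$. The left guard scores at least $5W$, so again $S$ loses. This proves (1).

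If (1) holds, the two members in a linked cell score $6W+g(u+v)-f(u)$ and $6W+h(v)-g(u+v)$. The local candidates of that cell score at most $5W+E<6W-E$, which is less than both. Condition (2) and the converse follow.
\end{proof}

\begin{theorem}\label{t:w2}
For each constant $t\ge1$, priced and unpriced unbounded recampaigning under $t$-approval on Euclidean instances are {\rm W[2]}-hard with respect to the number of districts. They are {\rm NP}-complete when that number is unrestricted. Both statements hold even if all districts but one are copies of each other.
\end{theorem}
\begin{proof}
Set Cover asks whether $k$ of the given sets $T_1,\ldots,T_q\subseteq[r]$ cover $[r]$, where $1\le k\le q$. It is NP-hard, and it is W[2]-hard in $k$~\cite{CFK15}. We give a polynomial-time reduction that uses $k+1$ districts.

For each $e\in[r]$, form a linked cell. Its group $X$ has a candidate $x_{e,u}$ with offset $u$ for each $u\in[k]_0$. Its group $Y$ has a candidate $y_{e,i}$ with offset $(k+1)i$ for each $i\in[q]$. Its functions are
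\[
f(u)=0,\qquad g\bigl((k+1)i+u\bigr)=2i-\mathbf 1[u=0\text{ and }e\notin T_i],\qquad h\bigl((k+1)i\bigr)=4i.
\]
They are nondecreasing, and we may take $E=4q$ and $K=t+(k+1)q$. Each of $D_1,\ldots,D_k$ consists of these $r$ cells. District $D_{k+1}$ uses the same points for $A$ and has a free cell for every additional candidate other than the $x_{e,0}$.

If $x_{e,u}$ and $y_{e,i}$ are chosen, condition (2) of Lemma~\ref{l:cells} says that $g((k+1)i+u)=2i=c$. So a nonempty slate wins one of the first $k$ districts exactly when it takes one candidate of each group, uses the same index $i$ in all cells, and contains $x_{e,0}$ only if $e\in T_i$. A slate wins $D_{k+1}$ exactly when it contains no $x_{e,0}$.

$\implies$: Let $T_{i_1},\ldots,T_{i_k}$ be a cover with distinct indices. For $d\in[k]$ and $e\in[r]$, send $y_{e,i_d}$ to $D_d$. Also send $x_{e,0}$ there if $d$ is least with $e\in T_{i_d}$, and send $x_{e,d}$ there otherwise. Send everyone else to $D_{k+1}$. All these slates win.

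$\impliedby$: In a solution, every $x_{e,0}$ runs in one of the first $k$ districts. The at most $k$ indices used in those districts therefore give a cover.
\end{proof}

The next proof splits the constraints of a formula between two axes, so that each constraint is local on one of them. Yang~\cite{Yan20} used such a split for voter control.

\begin{theorem}\label{t:axes}
For each constant $t\ge1$, priced and unpriced unbounded recampaigning under $t$-approval are {\rm NP}-complete on separately Euclidean instances with two districts.
\end{theorem}
\begin{proof}
Take an instance of Cubic Monotone 1-in-3 SAT. For each variable $x$, create additional candidates $x^1,\ldots,x^4$ and $\bar x^1,\ldots,\bar x^4$. We use Construction~\ref{c:cells} with $K=t+3$ and $E=2$.

District $D_1$ has a linked cell for each variable $x$ and each $j\in\{1,3\}$. Its groups are $X=(x^j,\bar x^j)$ and $Y=(\bar x^{j+1},x^{j+1})$, both listed with offsets $0,1$. Its functions are $f=h=1$ and $g(\sigma)=\sigma$. Condition (2) of Lemma~\ref{l:cells} then says that $u+v=1$ and $c=0$. So the cell takes either $\{x^j,x^{j+1}\}$ or $\{\bar x^j,\bar x^{j+1}\}$, and leaves the other pair to $D_2$.

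District $D_2$ has a group $\{x^4,\bar x^1\}$ for each variable. It also has a group of three candidates for each clause, where $x^1,x^2,x^3$ represent the three occurrences of $x$. There are as many clauses as variables, so we can pair these groups into linked cells, and we give them $f=g=h=0$. The candidates $\bar x^2,\bar x^3,\bar x^4$ get free cells.

The slate $A$ wins neither district, so both slates of a solution are nonempty. By Lemma~\ref{l:cells}, a partition $(S_1,S_2)$ is a solution exactly when every cell of $D_1$ takes one of its two pairs and $S_2$ meets every group of $D_2$ once. The cells of $D_1$ and the group $\{x^4,\bar x^1\}$ together say that $S_2$ contains either precisely the four unbarred or precisely the four barred candidates of $x$. Call $x$ true in the first case. The clause groups then say that each clause has exactly one true literal.
\end{proof}

\section{Conclusion}

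On a common axis, the two-district hardness of unbounded recampaigning disappears when voters approve a constant number of candidates or at least a third of them. It survives for every smaller positive fraction, and for Borda. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering\small
\caption{Unbounded recampaigning, with or without prices. Here $t$ and $\rho$ are constants.}\label{tab:summary}
\begin{tabular}{llll}\toprule
Rule&Electorates&Districts&Complexity\\\midrule
Bounded width, polynomially bounded&common axis&fixed $k$&P\\
\quad $t$-approval and $t$-veto&common axis&fixed $k$&P\\
\quad $\lceil\rho m\rceil$-approval, $\rho\ge1/3$&common axis&fixed $k$&P\\
Pure approval of width $m^{\Omega(1)}$&Euclidean&fixed $k\ge2$&NP-complete\\
\quad $\lceil\rho m\rceil$-approval, $0<\rho<1/3$&Euclidean&fixed $k\ge2$&NP-complete\\
Borda&Euclidean&$k=2$&NP-complete\\
$t$-approval&Euclidean&parameter $k$&W[2]-hard\\
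$t$-approval&separately Euclidean&$k=2$&NP-complete\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Modeling.}
Theorems~\ref{t:algorithm} and~\ref{t:axes} treat full agreement about the axis and arbitrary disagreement. One could interpolate between them by allowing each district to misplace a few of the party's candidates.

\paragraph{Complexity.}
We leave open the approval rules whose width is unbounded but not $m^{\Omega(1)}$. Among rules of unbounded width with more than two score values, we have settled only Borda. A full classification may have to take into account the sizes of the drops as well as their positions. Our W[2]-hardness concerns constant $t$, and we have not determined the best dependence on $k$ for $\rho\ge1/3$.

\end{document}
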